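# SIMULTANEOUS ASYMPTOTIC EFFICIENCY OF BONA FIDE INVERSE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

A sample is drawn from the density $K\theta$, where $K$ is a known linear operator and the signal $\theta$ lies in a closed, bounded, convex class $\Theta$. An estimator is *bona fide* if its values lie in $\Theta$. We determine when one bona fide estimator is Hájek–Le Cam efficient for all differentiable linear functionals, at all inner points of $\Theta$. Suppose that the densities are uniformly bounded, that $\Theta$ has a centre whose image is bounded away from zero, and that the tangent space is full. Then such an estimator exists if and only if the Gelfand widths $\delta_k$ of $K(\Theta-\Theta)$ satisfy $\delta_{k+L}\le\delta_k/2$ for some $L$ and all $k$. Otherwise every bona fide estimator misses the $\sqrt n$-rate for a generic pair of a signal and a functional. A spectral version of the criterion covers deconvolution on the torus.

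*Key words and phrases:* inverse estimation, asymptotic efficiency, plug-in estimator, Gelfand widths, deconvolution.

## 1. Introduction

In an inverse problem one usually reconstructs the signal once, and then reads many features off the same reconstruction. It is natural to ask two things of it. It should be a possible signal, for instance a probability density. And it should yield an efficient estimate of every linear feature that admits one. This paper determines when the two demands are compatible.

Van Rooij, Ruymgaart and van Zwet [11] proved that spectral cut-off estimators are efficient for a dense manifold of functionals. They noted (Section 3, Remark 4) that the required cut-off is in general not the one that is optimal for the integrated mean square error (IMSE). The conflict is severe if all functionals are to be served. Cutting the singular values $\rho_j$ at $n^{-1/2}$ makes the bias of every differentiable functional negligible, but the integrated variance, of order $n^{-1}\sum_{\rho_j\ge n^{-1/2}}\rho_j^{-2}$, then typically tends to infinity. The question is whether a nonlinear method can do better.

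Single functionals are by now well understood; see [14], [12], [13] for information bounds and [10] for minimax rates. The maximum likelihood estimator is bona fide, and it is efficient for particular classes of functionals in various models [7], [4], [6]. Zhang and Volgushev [16] showed that in compactly parametrized normal and Poisson mixtures it is $\sqrt n$-consistent for all square integrable influence functions, provided that the mixing distribution has finite support. The closest negative result is due to Bickel and Ritov [2]: in direct smoothness models a rate-optimal estimator cannot be efficient for the whole class of bounded integrands. General lower bounds for the bias–variance trade-off are given in [3]. We are not aware of an earlier necessary and sufficient condition for our problem.

Call a nonincreasing sequence $(a_k)$ *lacunary* if, for some integer $L\geq1$,
$$a_{k+L}\le a_k/2\quad\text{for all }k.\tag{1.1}$$
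Our main result is Theorem 4.2. *Under Assumptions A and B below, a bona fide estimator that is efficient for all differentiable linear functionals at all inner points exists if and only if the Gelfand widths of $K(\Theta-\Theta)$ are lacunary.* The class need not be an ellipsoid, and it need not be related to the spectral decomposition of $K$. The negative half uses only Assumption A and applies to every bona fide estimator, including maximum likelihood estimators.

The estimators are constructed in Section 2. In Section 3 we prove their efficiency and, for injective $K$ and square integrable signals, their convergence at the minimax IMSE rate. The main work is the necessity proof in Section 4. There the errors of a supposed estimator are fed back to it as signals, and each round enlarges them until they no longer fit into the class. Section 5 treats the class of all densities, deconvolution on the torus, and normal mixtures.

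We now specify the model, which is that of indirect density estimation. The data $X_1,\dots,X_n$ are i.i.d. with density $p=K\theta$ with respect to a measure $\nu$. The real space $L^2(\nu)$ is separable and infinite dimensional, with norm $\|\cdot\|$, and $L_0^2$ is its subspace of functions with integral zero.

**Assumption A.** The class $\Theta$ is a closed, bounded, convex subset of a Banach space $\mathbb B$, and $K\colon\mathbb B\to L^2(\nu)$ is bounded and linear. The set $\mathcal P:=K\Theta$ consists of probability densities bounded by a constant $B$. For some $\theta_*\in\Theta$ we have $p_*:=K\theta_*\ge\beta>0$.

Put
$$M:=\mathcal P-\mathcal P,\qquad \Theta_t:=t\theta_*+(1-t)\Theta,\qquad\Theta^\circ:=\bigcup_{0<t<1}\Theta_t.\tag{1.2}$$
The elements of $\Theta^\circ$ are the *inner points*. The Gelfand widths are
$$\delta_k:=\inf_F\ \sup\{\|x\|:x\in M\cap F\},\qquad k\ge0,\tag{1.3}$$
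where $F$ ranges over the closed subspaces of $L^2(\nu)$ of codimension at most $k$.

**Assumption B.** The point $\theta_*$ is a *centre*, that is, $\theta_*+c(\Theta-\Theta)\subset\Theta$ for some $c>0$. The span of $M$ is dense in $L_0^2$.

For example, take any mixture kernel and a reference mixing distribution $\mu$. Let $\nu$ be the corresponding mixture, and let $\Theta$ consist of the $\mu$-densities bounded by a constant $R>1$. Then Assumption A holds and $\theta_*=1$ is a centre.

We estimate the functionals $\langle K\theta,g\rangle$, $g\in L^2(\nu)$. Under both assumptions these are, up to constants, all the linear functionals that are differentiable at an inner point; cf. [14]. For an estimator $\hat\theta_n$ we write $\hat p_n:=K\hat\theta_n$.

## 2. Widths and construction of the estimators

The set $M$ is bounded, convex and symmetric. We first find a substitute for a singular system.

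**Lemma 2.1.** *If $M$ is infinite dimensional, there are an orthonormal sequence $(e_j)$ and numbers $\tau_1\ge\tau_2\ge\dots>0$ such that*
$$\tau_je_j\in M,\qquad \|x\|\le2\tau_{k+1}\ \text{ for } x\in M,\ x\perp e_1,\dots,e_k.\tag{2.1}$$
*The sequence $(\tau_j)$ is lacunary if and only if $(\delta_k)$ is.*

*Proof.* Given $e_1,\dots,e_k$, let $2\tau_{k+1}>0$ be the supremum of $\|x\|$ over the $x\in M$ orthogonal to them. Let $e_{k+1}$ be the direction of such an $x$ with $\|x\|\ge\tau_{k+1}$. This gives (2.1).

For a finite sum $x=\sum x_je_j$ write
$$|x|_1:=\sum|x_j|/\tau_j,\tag{2.2}$$
so that $x\in|x|_1M$. A subspace of codimension $k$ contains a unit vector in the span of $e_1,\dots,e_{k+1}$. The Cauchy–Schwarz inequality therefore gives
$$\Big(\sum_{j\le k+1}\tau_j^{-2}\Big)^{-1/2}\le\delta_k\le2\tau_{k+1}.\tag{2.3}$$
If $\tau_{j+L}\le\tau_j/2$ whenever $j+L\le l$, then $\sum_{j\le l}\tau_j^{-2}\le2L\tau_l^{-2}$, and so $\delta_{l-1}\ge\tau_l/\sqrt{2L}$. For lacunary $(\tau_j)$ the numbers $\delta_k$ and $\tau_{k+1}$ are thus comparable, and $(\delta_k)$ is lacunary.

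If $(\tau_j)$ is not lacunary, take any $L\ge2$ and the first $k$ with $\tau_{k+L}>\tau_k/2$. The same bound with $l=k+L-1$ gives $\delta_{k+L-2}\ge\delta_{k-1}/(4\sqrt{2L})>0$. For large $L$ this is impossible for a lacunary sequence. ∎

The next lemma is a version of the classical comparison of widths that goes back to Mityagin and Henkin; see [9].

**Lemma 2.2.** *Let $S\subset L^2(\nu)$ be bounded, convex and symmetric. Suppose that $\|x\|\le\rho$ on $S\cap F$, where $F$ has codimension $N$. Then there is a subspace $W$ of the span of $S$, with $\dim W\le N$, such that $\operatorname{dist}(x,W)\le2(N+1)\rho$ for all $x\in S$.*

*Proof.* We may assume that the span of $S$ has dimension larger than $N$. Choose $x_0,\dots,x_N\in S$ spanning a parallelepiped whose volume is at least half the supremum of such volumes. There is an $x=\sum a_ix_i\in F$ with $\sum|a_i|=1$. Since $x\in S$, we have $\|x\|\le\rho$. Pick $i$ with $|a_i|\ge1/(N+1)$, and let $W$ be the span of the other $x_j$. Then $\operatorname{dist}(x_i,W)\le(N+1)\rho$. By the choice of the volume, no point of $S$ is more than twice as far from $W$ as $x_i$. ∎

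The estimators are built from an orthonormal sequence $(e_j)$ and a positive lacunary sequence $(\tau_j)$ that satisfy, for some $c,C_0>0$,
$$p_*\pm c\tau_je_j\in\mathcal P,\qquad\|x\|\le C_0\tau_{k+1}\ \text{ for }x\in M,\ x\perp e_1,\dots,e_k.\tag{2.4}$$
Under Assumption B and for lacunary widths, Lemma 2.1 provides such a system. Put
$$\hat\chi_j:=\frac1n\sum_{i=1}^ne_j(X_i),\qquad k(n):=\#\{j:\tau_j\ge n^{-1/2}\}.$$
Let $\hat\theta_n\in\Theta$ minimize, to within $n^{-2}$, the criterion
$$\sum_{j\le k(n)}\big(\langle K\theta,e_j\rangle-\hat\chi_j\big)^2,\qquad\theta\in\Theta.\tag{2.5}$$
For a measurable choice, take the first suitable term of a fixed sequence in $\Theta$ whose image is dense in $\mathcal P$.

## 3. Asymptotic efficiency

**Theorem 3.1.** *Let Assumption A hold, and let the span of $M$ be dense in $L_0^2$. Suppose that (2.4) holds with lacunary $(\tau_j)$. Then, for every $\theta\in\Theta^\circ$ and every $g\in L^2(\nu)$,*
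$$\sqrt n\,\langle\hat p_n-p,g\rangle=\frac1{\sqrt n}\sum_{i=1}^n\{g(X_i)-\mathbf Eg(X_i)\}+o_P(1).\tag{3.1}$$
*The estimator $\langle\hat p_n,g\rangle$ is regular and asymptotically efficient at $\theta$.*

*Proof.* Let $\theta\in\Theta_t$, and let $\Pi_k$ be the projection onto the span of $e_1,\dots,e_k$. With the notation (2.2), condition (2.4) shows that a finite sum $x$ belongs to $c^{-1}|x|_1M$, and that
$$p+x\in\mathcal P\quad\text{if }|x|_1\le tc.\tag{3.2}$$
For $x\in M$ we have $x-\Pi_kx\in(1+c^{-1}|\Pi_kx|_1)M$, so that
$$\|x-\Pi_kx\|\le C_0\tau_{k+1}\big(1+c^{-1}|\Pi_kx|_1\big).\tag{3.3}$$
Lacunarity gives $\tau_k\to0$ and $\sum_{j\le k}\tau_k/\tau_j\le2L$. Since $\langle x,e_j\rangle\to0$, the right side of (3.3) tends to zero. Hence $(e_j)$ is a basis of $L_0^2$.

Now let $k=k(n)$, $\xi_j:=\hat\chi_j-\langle p,e_j\rangle$ and $\xi^{(l)}:=\sum_{j\le l}\xi_je_j$. The covariance matrix of the $\xi_j$ is at most $B/n$ times the identity. For each integer $m\ge0$ it follows that
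$$\mathbf E|\xi^{(k-mL)}|_1\le2L\sqrt B\,2^{-m},\qquad\mathbf E\|\xi^{(k)}-\xi^{(k-mL)}\|^2\le BmL/n.\tag{3.4}$$
The event $\Omega_m:=\{|\xi^{(k-mL)}|_1\le tc/2\}$ thus has probability $1-O(2^{-m})$, uniformly in $n$.

The value of (2.5) at $\hat\theta_n$ is $\|D\|^2$, where $D:=\Pi_k(\hat p_n-p)-\xi^{(k)}$. On $\Omega_m$ the density $p+\xi^{(k-mL)}$ is a competitor, by (3.2). So (3.4) gives $\|D\|=O_P(n^{-1/2})$, and
$$|\Pi_k(\hat p_n-p)|_1\le|\xi^{(k)}|_1+2L\sqrt n\,\|D\|=O_P(1).$$
Applying (3.3) to $\hat p_n-p$ we obtain
$$R_n:=\hat p_n-p-\xi^{(k)},\qquad\|R_n\|=O_P(n^{-1/2}).\tag{3.5}$$

Next fix $j$ and put $a:=tc\tau_j/2$. On $\Omega_m$ both densities $p^\pm:=p+\xi^{(k-mL)}\pm ae_j$ lie in $\mathcal P$, and
$$\Delta^\pm:=\Pi_k(p^\pm-\hat p_n)=\pm ae_j+O_P(n^{-1/2})$$
in norm. Comparison of $\hat p_n$ with $\hat p_n+(p^\pm-\hat p_n)/n$ gives $2\langle D,\Delta^\pm\rangle\ge-(1+\|\Delta^\pm\|^2)/n$. Using both signs, we find $\langle R_n,e_j\rangle=\langle D,e_j\rangle=O_P(1/n)$. Together with (3.5) this shows that $\sqrt n\langle R_n,g\rangle\to0$ in probability for every $g$.

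Finally, $\langle\xi^{(k)},g\rangle$ is the centred sample mean of $\Pi_kg$, and $\Pi_kg$ converges in $L^2(\nu)$ to $g$ minus a constant. This proves (3.1).

The lines $p+ae_j$ lie in $\mathcal P$ for small $|a|$. Since $t\beta\le p\le B$, their scores $e_j/p$ span a dense subspace of the mean zero functions in $L^2(p\,d\nu)$. Hence $g-\mathbf Eg$ is the efficient influence function, and (3.1) implies regularity and efficiency [15, Section 25.3]. ∎

**Corollary 3.1.** *Let Assumptions A and B hold, and let $(\delta_k)$ be lacunary. Suppose that $K$ is injective and that $\mathbb B$ is continuously embedded in a space $L^2(\mu)$. If $r_n^2$ is the minimax IMSE over $\Theta$, the estimator (2.5) built from Lemma 2.1 satisfies*
$$\|\hat\theta_n-\theta\|_{L^2(\mu)}=O_P(r_n)\quad\text{for every }\theta\in\Theta^\circ.\tag{3.6}$$

*Proof.* Put $\varphi_j:=K^{-1}e_j$ and
$$v_n^2:=\frac1n\sum_{j\le k(n)}\|\varphi_j\|_{L^2(\mu)}^2,\qquad\omega_n:=\sup\{\|h\|_{L^2(\mu)}:h\in\Theta-\Theta,\ \|Kh\|\le n^{-1/2}\}.$$
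We have $\hat\theta_n-\theta=\sum_{j\le k(n)}\xi_j\varphi_j+K^{-1}R_n$. The first term has mean square norm at most $Bv_n^2$. The second has norm $O_P(\omega_n)$, by (3.5) and because $R_n\in(1+|\xi^{(k)}|_1)M$. It remains to bound $r_n$ from below by multiples of $\omega_n$ and $v_n$.

For $h$ as in the definition of $\omega_n$, the likelihood ratio of the samples from $\theta_*+ch$ and $\theta_*$ has second moment at most $\exp(c^2/\beta)$. The two-point method gives $\omega_n=O(r_n)$.

The signals $\theta_*+\sum_{j\le k(n)}a_j\varphi_j$ with $|a_j|\le c/(4L\sqrt n)$ lie in $\Theta_{1/2}$. The information matrix $I(a)$ of the sample is therefore at most $2n/\beta$ times the identity. Give the $a_j$ independent squared cosine priors on these intervals. The prior information matrix $J$ is then $O(n)$ times the identity. The van Trees inequality [5] states that
$$\mathbf E(\hat a-a)(\hat a-a)^{\mathsf T}\ge(\mathbf EI(a)+J)^{-1}$$
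for every estimator $\hat a$. Projecting an arbitrary estimator of $\theta$ onto the affine span of these signals, we get $v_n=O(r_n)$. ∎

In the situation of the corollary, the conflict noted in [11] disappears.

## 4. Necessity of lacunarity

Only Assumption A is used until Theorem 4.2. Fix $0<t<1$ and a bona fide estimator. Let $\mathcal S$ be the set of pairs $(\theta,g)\in\Theta_t\times L^2(\nu)$ for which $\sqrt n\langle\hat p_n-K\theta,g\rangle$ is bounded in probability under $\theta$. We will show that $\mathcal S$ is of the first category unless $(\delta_k)$ is lacunary. Put $\eta:=1/100$. The orthogonal projection onto a subspace $U$ is denoted by $\Pi_U$.

**Lemma 4.1.** *Suppose that $\mathcal S$ is not of the first category in $\Theta_t\times L^2(\nu)$. Then there are $p_1\in\mathcal P$, $\lambda\in(0,1)$ and $C>0$ such that every $q\in(1-\lambda)p_1+\lambda\mathcal P$ satisfies $q\ge t\beta$ and*
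$$\mathbf P_q\big\{|\langle\hat p_n-q,g\rangle|>C\|g\|/\sqrt n\big\}\le\eta\quad\text{for all }n\text{ and }g.\tag{4.1}$$

*Proof.* For an integer $i$ consider the pairs $(\theta,g)$ with
$$\mathbf P_\theta\{\sqrt n\,|\langle\hat p_n-K\theta,g\rangle|>i\}\le\eta/2\quad\text{for all }n.$$
They form a closed set, by Fatou's lemma and because the law of the sample is continuous in $\theta$ for the total variation distance. These sets cover $\mathcal S$, so one of them has an interior point $(\theta_0,g_0)$. As $\Theta$ is bounded, for some $a\in(0,1)$ this set contains all pairs with $\theta\in(1-a)\theta_0+a\Theta_t$ and $\|g-g_0\|\le a$.

Taking differences gives (4.1) for these $\theta$, with $C=2i/a$. They form a subset of $\Theta_t$ of the form $(1-\lambda)\theta_1+\lambda\Theta$, where $\lambda=a(1-t)$ and $\theta_1\in\Theta$. ∎

The next argument is the Gaussian averaging familiar from factorization theory [8].

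**Lemma 4.2.** *If (4.1) holds, then for every finite rank operator $T$ on $L^2(\nu)$,*
$$\mathbf P_q\big\{\|T(\hat p_n-q)\|>8C\|T\|_{HS}/\sqrt n\big\}\le2\eta,\tag{4.2}$$
*where $\|T\|_{HS}$ is the Hilbert–Schmidt norm.*

*Proof.* Let $\gamma$ be a standard normal vector in the range of $T$, independent of the data, and put $g:=T^*\gamma$. Given the data, $|\langle\hat p_n-q,g\rangle|\ge\frac12\|T(\hat p_n-q)\|$ with probability above $0.6$, while $\|g\|>4\|T\|_{HS}$ with probability at most $1/16$. On the event in (4.2), the event in (4.1) for this random $g$ therefore has conditional probability at least $1/2$. Apply Fubini's theorem. ∎

Assume from now on that the conclusion of Lemma 4.1 holds and that $(\delta_k)$ is not lacunary. We will derive a contradiction. The convex sets $\mathcal Q_\kappa:=(1-\kappa)p_1+\kappa\mathcal P$ increase with $\kappa$, and
$$(1-u)\mathcal Q_\kappa+u\mathcal P\subset\mathcal Q_{\kappa+u},\qquad u\geq0,\ \kappa+u\le1.\tag{4.3}$$
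Put $s:=\lambda/16$.

The set $M$ is infinite dimensional, since otherwise $\delta_k$ would eventually vanish. Take $(e_j,\tau_j)$ from Lemma 2.1. For a large integer $L$, let $k$ be the first index with $\tau_{k+L}>\tau_k/2$, and write $\tau:=\tau_k$. Then
$$\tau_j>\tau/2\quad(j\le k+L),\qquad\tau_j\ge2^{(k-j)/L-1}\tau\quad(j\le k).\tag{4.4}$$
The index $k$ may be far larger than $L$, so all estimates must be free of $k$.

Put $N:=\lceil L\log^2L\rceil$ and $h:=\max(k-N,0)$, and let $V$ be the span of $e_1,\dots,e_h$. Apply Lemma 2.2 to $S=M\cap V^\perp$ and $F=\{e_{h+1},\dots,e_k\}^\perp$, with $\rho=2\tau$. We obtain a subspace $W\perp V$ with $\dim W\le k-h\le N$. With $G:=(V\oplus W)^\perp$ we have
$$\|\Pi_Gx\|\le4(N+1)\tau\quad\text{for all }x\in M\cap V^\perp.\tag{4.5}$$

We also need a density that can be moved both ways along the $e_j$. Write $\tau_je_j=u_j-v_j$ with $u_j,v_j\in\mathcal P$. The weights $w_j:=\frac12(k+L+1-j)^{-2}$, $j\le k+L$, have sum less than one. Define
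$$p_\sharp:=\sum_jw_j\frac{u_j+v_j}2+\Big(1-\sum_jw_j\Big)p_1.$$
By convexity,
$$p_\sharp+\sum_{j\le k+L}a_je_j\in\mathcal P\quad\text{whenever all }|a_j|\le w_j\tau_j/2.\tag{4.6}$$

A *$(\kappa,r,b,A)$-configuration* consists of a density $q\in\mathcal Q_\kappa$, vectors $x_1,\dots,x_r\in V^\perp$, and orthonormal vectors $g_1,\dots,g_r\in G$, such that
$$q+x_i\in\mathcal Q_\kappa,\qquad\langle x_i,g_i\rangle\ge b>0,\qquad\|x_i\|\le Ab.\tag{4.7}$$
Since $x_i\in M\cap V^\perp$, inequality (4.5) shows that every configuration has
$$b\le4(N+1)\tau.\tag{4.8}$$

**Lemma 4.3.** *There is an $(s,L,b,1)$-configuration with $b=s\tau/\{8(N+L)^2\}$.*

*Proof.* The span of $e_{h+1},\dots,e_{k+L}$ meets $W^\perp$ in a subspace of $G$ of dimension at least $L$. Choose orthonormal $g_1,\dots,g_L$ in this subspace. For $h<j\le k+L$, (4.4) gives $w_j\tau_j/2\ge b/s$. Hence $p_\sharp+(b/s)g_i\in\mathcal P$ by (4.6). Take $q:=(1-s)p_1+sp_\sharp$ and $x_i:=bg_i$. ∎

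The following lemma is the heart of the proof. In it $L\to\infty$, and a quantity is called *moderate* if it is $O(\log^aL)$ for some fixed $a$.

**Lemma 4.4.** *Fix $\kappa\le\lambda-2s$. Suppose that for all large $L$ there is a $(\kappa,r,b,A)$-configuration with $A$ and $L/r$ moderate. Then for all large $L$ there is a $(\kappa+2s,r',b',A')$-configuration with $A'$, $L/r'$ and $b\sqrt L/b'$ moderate.*

*Proof.* We first show that the estimator must make large errors in $G$. Put
$$m:=\lceil16C^2A^2\rceil,\qquad n:=\Big\lceil\Big(\frac m{Ab}\Big)^2\Big\rceil,\qquad b_1:=\frac{b\sqrt r}{m^2\log L}.\tag{4.9}$$
Then $m$ is moderate, $n^{-1/2}\le Ab/m$, and $C\sqrt{m/n}\le b/4$.

Let $I_1,\dots,I_m$ be independent and uniform on $\{1,\dots,r\}$, and set
$$q_I:=q+\frac1m\sum_{l=1}^mx_{I_l}\in\mathcal Q_\kappa,\qquad g_I:=\sum_{l=1}^mg_{I_l}.$$
Given $I$, draw a sample of size $n$ from $q_I$. Denote the joint law by $\mathbf P$.

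The indices are distinct with probability at least $1-m^2/r$. For $l\ne l'$, Bessel's inequality gives $\mathbf E\langle x_{I_l},g_{I_{l'}}\rangle^2\le A^2b^2/r$. The cross terms in $\langle q_I-q,g_I\rangle$ thus have total expected absolute value at most $mAb/\sqrt r=o(b)$. So with probability $1-o(1)$ we have $\|g_I\|=\sqrt m$ and $\langle q_I-q,g_I\rangle\ge3b/4$. By (4.1), applied conditionally on $I$, it follows that $\langle\hat p_n-q,g_I\rangle\ge b/2$ with probability at least $1-\eta-o(1)$. Hence
$$\mathbf P\Big\{\langle\hat p_n-q,g_{I_l}\rangle\ge\frac b{2m}\text{ for some }l\Big\}\ge1-\eta-o(1).\tag{4.10}$$

Consider the events
$$E_l:=\Big\{\langle\hat p_n-q,g_{I_l}\rangle\ge\frac b{2m},\ \ \|\Pi_G(\hat p_n-q)\|\le b_1\Big\}.$$
As in Assouad's method [1], we change one summand at a time. Let $\mathbf P^{(l)}$ be the joint law when the sample is drawn from $q_I-x_{I_l}/m\in\mathcal Q_\kappa$. Under this law $\hat p_n$ is independent of $I_l$, and Bessel's inequality gives
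$$\mathbf P^{(l)}(E_l)\le\frac{4m^2b_1^2}{rb^2}=\frac4{m^2\log^2L}.$$
Since $\|x_i\|^2\le\min(A^2b^2,2B)$, we have $n\|x_i\|^2/m^2\le1+2B$. The second moment of $d\mathbf P/d\mathbf P^{(l)}$ under $\mathbf P^{(l)}$ is therefore at most
$$\max_i\Big(1+\frac{\|x_i\|^2}{m^2t\beta}\Big)^n\le\exp\frac{1+2B}{t\beta}.$$
By the Cauchy–Schwarz inequality, $\sum_l\mathbf P(E_l)=O(1/\log L)$.

Comparison with (4.10) shows that $\|\Pi_G(\hat p_n-q)\|>b_1$ with probability at least $3/4$. The same is then true conditionally on some value of $I$. Let $q_1$ be the corresponding density $q_I$, and put $\xi:=\hat p_n-q_1$. Because $\|q_1-q\|\le Ab=o(b_1)$,
$$\mathbf P_{q_1}\{\|\Pi_G\xi\|>b_1/2\}\ge3/4.\tag{4.11}$$

We now turn values of $\xi$ into a new configuration. Put $r':=\lfloor(b_1/(32CAb))^2\rfloor$, and let $U\subset G$ be any subspace of dimension less than $r'$. We claim that each of the following holds with $\mathbf P_{q_1}$-probability at least $1-2\eta$:
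$$\|\Pi_U\xi\|\le b_1/4,\qquad\|\Pi_W\xi\|\le8CAb\sqrt N,\qquad p_\sharp-\Pi_V\xi\in\mathcal P.\tag{4.12}$$
The first two follow from Lemma 4.2 and $n^{-1/2}\le Ab$. For the third, apply that lemma to $T=\sum_{j\le h}(w_j\tau_j)^{-1}e_j\otimes e_j$. By (4.4),
$$\|T\|_{HS}\le\frac4\tau\sum_{i\ge N}(i+L+1)^22^{-i/L}=O\big(\tau^{-1}LN^22^{-N/L}\big).$$
By (4.8), $n^{-1/2}\le4A(N+1)\tau$. Since $N/L\ge\log^2L$, we get $\|T\|_{HS}/\sqrt n\to0$. So $\|T\xi\|\le1/2$ with probability at least $1-2\eta$, and (4.6) proves the claim.

As $6\eta<3/4$, for each $U$ some value of $\xi$ satisfies (4.12) and $\|\Pi_G\xi\|>b_1/2$. For $i=1,\dots,r'$ in turn, take such a value $\xi_i$ for $U=\operatorname{span}(g_1',\dots,g_{i-1}')$, and let $g_i'$ be the direction of $(\Pi_G-\Pi_U)\xi_i$. The $g_i'$ are orthonormal in $G$, and $\langle\xi_i,g_i'\rangle\ge\frac12\|\Pi_G\xi_i\|$. Define
$$q':=(1-s)q_1+sp_\sharp,\qquad t_i:=\frac{b_1}{2\|\Pi_G\xi_i\|}<1,\qquad x_i':=st_i(\xi_i-\Pi_V\xi_i)\in V^\perp.$$
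The estimator is bona fide, so $q_1+\xi_i\in\mathcal P$. By (4.3) and (4.12),
$$q'+s(\xi_i-\Pi_V\xi_i)=(1-2s)q_1+s(q_1+\xi_i)+s(p_\sharp-\Pi_V\xi_i)\in\mathcal Q_{\kappa+2s}.\tag{4.13}$$
The same set contains $q'$, and hence $q'+x_i'$. Moreover,
$$\langle x_i',g_i'\rangle\ge sb_1/4,\qquad\|x_i'\|\le s\big(b_1/2+8CAb\sqrt N\big).$$
We have obtained a configuration with $b':=sb_1/4$ and $A':=2+32CAb\sqrt N/b_1$. By (4.9), $b\sqrt L/b_1$ is moderate. Therefore so are $A'$, $L/r'$ and $b\sqrt L/b'$. ∎

**Theorem 4.1.** *Let Assumption A hold, and suppose that $(\delta_k)$ is not lacunary. For every bona fide estimator and every $0<t<1$, the pairs $(\theta,g)$ for which $\langle\hat p_n,g\rangle$ is $\sqrt n$-consistent at $\theta$ form a set of the first category in $\Theta_t\times L^2(\nu)$.*

*Proof.* Suppose not. Start from Lemma 4.3, where $\tau L^{-2}/b$ is moderate, and apply Lemma 4.4 seven times. This is allowed because $15s<\lambda$. The result is a configuration for which $\tau L^{3/2}/b$ is moderate. For large $L$ this contradicts (4.8). ∎

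The space $\Theta_t\times L^2(\nu)$ is complete. Combining Baire's theorem with Lemma 2.1 and Theorems 3.1 and 4.1 gives the main result.

**Theorem 4.2.** *Under Assumptions A and B the following are equivalent.*

*(i) The Gelfand widths of $K(\Theta-\Theta)$ are lacunary.*

*(ii) Some bona fide estimator is asymptotically efficient for $\langle K\theta,g\rangle$, for every $g\in L^2(\nu)$ and at every $\theta\in\Theta^\circ$.*

*(iii) Some bona fide estimator is $\sqrt n$-consistent for all these functionals at all these points.*

We add three remarks.

1. Theorem 4.1 also covers estimators $\hat p_n$ with values in the closure of $\mathcal P$. Such an estimator can be replaced by one with values in $\mathcal P$ at distance less than $1/n$.

2. If $\theta_*$ is a centre, boundedness of the estimator is already an obstruction. Suppose only that $\hat p_n-p_*\in Z_nM$, where $Z_n\geq0$ is a statistic that is bounded in probability under each $\theta\in\Theta_t$. In the proof of Lemma 4.1 add the closed condition $\sup_n\mathbf P_\theta\{Z_n>i\}\le\eta$. We may then add $\xi\in(i+1)M$ to (4.12), so that $p_*+a\xi\in\mathcal P$ for a fixed $a\in(0,1]$. In the last step of Lemma 4.4 use $q'=(1-2s)q_1+sp_*+sp_\sharp$, and multiply the $x_i'$ by $a$. Theorem 4.1 follows for such estimators too.

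3. Theorem 4.1 does not exclude efficiency for smaller classes of functionals, and it does not determine the worst rate. Theorem 3.1 makes no claim at boundary points.

## 5. Examples: deconvolution and mixtures

**A. The class of all densities.** This class has in general no centre. Nevertheless a complete criterion holds when the singular functions are uniformly bounded, a condition of the kind imposed in [11].

Let $\mu$ and $\nu$ be probability measures. Let $K$ have a bounded nonnegative kernel that integrates to one in each variable, and suppose that $K\colon L^2(\mu)\to L^2(\nu)$ is injective with dense range. On the functions with integral zero, write its singular system as $K\varphi_j=\rho_je_j$, with $1\ge\rho_1\ge\rho_2\ge\dots>0$. Let $\Theta\subset\mathbb B:=L^1(\mu)$ be the class of all densities, and take $\theta_*=1$. Then Assumption A holds, and $\Theta^\circ$ consists of the densities bounded away from zero.

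**Theorem 5.1.** *In this setting suppose that $a:=\sup_j\|\varphi_j\|_\infty<\infty$. Then each of the statements (ii) and (iii) of Theorem 4.2 is equivalent to*
$$\sup_{\alpha>0}\#\{j:\alpha<\rho_j\le2\alpha\}<\infty.\tag{5.1}$$

*Proof.* The functions $1\pm\varphi_j/a$ are densities, and $|\langle x,e_j\rangle|\le2a\rho_j$ for $x\in M$. As in (2.3),
$$a^{-1}\Big(\sum_{j\le k+1}\rho_j^{-2}\Big)^{-1/2}\le\delta_k\le2a\Big(\sum_{j>k}\rho_j^2\Big)^{1/2}.\tag{5.2}$$
Condition (5.1) says that $(\rho_j)$ is lacunary. In that case (2.4) holds with $\tau_j=\rho_j$, and Theorem 3.1 gives (ii), hence (iii).

Conversely, assume (iii). By Theorem 4.1, $(\delta_k)$ satisfies (1.1) for some $L$. Let $D_i:=\#\{j:2^{-i-1}<\rho_j\le2^{-i}\}$. By (5.2), $\rho_{k+1}\le a\sqrt{k+1}\,\delta_k$ decays exponentially, so $D_i=O(i+1)$. Given $i_0$ with $D_{i_0}\ge1$, choose $i$ to maximize $D_i2^{-|i-i_0|}$. Then $D:=D_i\ge D_{i_0}$, and $D_l\le2^{|l-i|}D$ for all $l$. With $k:=\sum_{l<i}D_l$, (5.2) yields
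$$\delta_k\le2a\sqrt{2D}\,2^{-i},\qquad\delta_{k+D-1}\ge a^{-1}(8D)^{-1/2}2^{-i}.$$
Thus $2^{\lfloor(D-1)/L\rfloor}\le8a^2D$. This bounds $D$, and hence $D_{i_0}$, independently of $i_0$. ∎

Here the estimator (2.5) is the spectral cut-off at $n^{-1/2}$, followed by a least squares fit of a density to the retained coefficients.

**B. Deconvolution on the torus.** Let $K$ be convolution on $(\mathbb R/2\pi\mathbb Z)^d$ with a bounded error density whose Fourier coefficients $\tilde r(m)$ do not vanish. The singular functions are sines and cosines, so Theorem 5.1 applies. The criterion becomes
$$\sup_{\alpha>0}\#\{m\in\mathbb Z^d:\alpha<|\tilde r(m)|\le2\alpha\}<\infty.\tag{5.3}$$

For wrapped double exponential errors on the circle, the periodic analogue of the example in [11], we have $\tilde r(m)=(1+m^2)^{-1}$ and (5.3) fails. For wrapped symmetric stable errors, $\tilde r(m)=\exp(-\sigma|m|^\gamma)$ with $0<\gamma\le2$, it holds exactly when $\gamma\ge1$. The Cauchy law is the borderline case.

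For wrapped normal errors, $\tilde r(m)=\exp(-\sigma|m|^2)$, it holds exactly when $d=1$, because $m_1^2+m_2^2=5^l$ has $4(l+1)$ integer solutions. When $d=2$ the ordered singular values still decay exponentially. Exponential decay alone is therefore not sufficient.

**C. Normal location mixtures.** Let $X=U+Z$, where $Z$ is standard normal in $\mathbb R^d$ and $U$ is independent of $Z$, with an arbitrary distribution $\theta$ on $[-1,1]^d$. Let $\mathbb B$ be the space of finite signed measures on the cube. Take $\theta_*$ uniform on the vertices, and let $\nu$ be the law of $X$ under $\theta_*$. Assumption A holds with $B=(2\sqrt e)^d$ and $\beta=1$.

Let $h$ be a polynomial of degree at most $J\geq2$ with integral zero over the cube. Replacing its monomials by Hermite polynomials gives a polynomial $g$ with $\mathbf Eg(u+Z)=h(u)$. Write $\|\cdot\|_2$ for the $L^2$-norm on the cube. Expansion in Legendre polynomials bounds the coefficients of $h$ by $e^{O(J)}\|h\|_2$. The Hermite polynomials involved have norm at most $2^J\sqrt{J!}$ in $L^2(\nu)$. Hence
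$$\|h\|_2^2=\langle Kh,g\rangle\le e^{O(J\log J)}\|h\|_2\,\|Kh\|.$$
Since $h/\|h\|_1\in\Theta-\Theta$, it follows that $\delta_k\ge e^{-O(J\log J)}$ for $k=\binom{J+d}d-2$. For $d\ge2$ the widths do not decay exponentially, and Theorem 4.1 applies.

Thus, in dimension two or more, the $\sqrt n$-consistency for all square integrable $g$ that is proved in [16] for finitely supported mixing distributions does not extend to all mixing distributions. This is true of the maximum likelihood estimator and of every other estimator that is a probability distribution on the cube.
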